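# The Bases Behind Frame Shrinkage and Applications to Wilson-Type Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehler showed that shrinking the coefficients of a redundant bi-frame minimizes an $\ell_q$-penalized least squares functional up to a constant factor, provided that the cross-Gramian is bounded on the weighted $\ell_q$-space of the penalty. We ask whether this covers any problem that a basis does not already cover.

In infinite dimensions, and for the usual weights, it does not. The frame can be exchanged for a Riesz basis with the same weights and an equivalent functional, and a Parseval frame for an orthonormal basis. For monotone weights and frames that are bounded below in norm, this is always possible if and only if the weights are doubling.

The basis can be assembled from very few frame elements. If the cross-Gramian is a limit of sparse matrices, three elements per basis vector suffice. If it decays rapidly, two suffice, and this is optimal. In particular, every Gabor frame with a Schwartz window, regular or not and of any redundancy, yields a Riesz basis of two-term combinations.

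## 1. Introduction

Least squares problems with an $\ell_q$-penalty decouple in a basis that diagonalizes the operator, and they are then solved by shrinkage, cf. [16]. Ehler [9] dispensed with both the basis and the diagonalization. His closed formulas use a redundant bi-frame, and they give minimizers up to a constant factor whenever a certain projection is bounded on weighted $\ell_q$. It is natural to ask how much generality is gained. Is there always a basis behind such a frame? If so, how many frame elements does it take to form one basis vector?

Some partial answers are known. Infinite-dimensional complemented subspaces of $\ell_q$ are isomorphic to $\ell_q$, see [18, 20]. This concerns one space at a time and gives no Riesz basis. Localized frames contain subframes near the critical density [1], see also [7] for Riesz sequences, but they need not contain a basis [19]. Localized bases for the range of a localized projection in the plane are constructed in [3] when the Chern number vanishes.

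The closest results are the Wilson bases, which combine pairs of elements of a Gabor frame. They require symmetric windows and lattices of redundancy two, or of redundancy $2^k$ with more terms, cf. [5, 8, 15]. Redundancy three is a problem posed in [11, p. 168], and the results in [2] suggest that the number of terms in an orthonormal Wilson basis has to grow with the redundancy.

In the present paper, we construct the basis under Ehler's own boundedness condition, with no loss in $q$ or in the weights. We then show that for Riesz bases the number of terms does not depend on the redundancy. Three terms suffice under a mild condition, and two suffice for all rapidly localized frames. No symmetry or group structure is used.

Several tools are borrowed. Proposition 3.4 is Pełczyński's decomposition method [18], run with geometrically rescaled weights. Lemma 3.6 combines random restriction in the spirit of [4] with the selector argument of [6]. The reduction to three terms is a quantitative form of Higman's linearization trick [12]. The main new construction is the reduction to two terms.

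Section 2 fixes the notation, and Section 3 contains the main results. The two-term bases are built in Section 4. Applications and counterexamples follow in Section 5, and open questions in Section 6.

## 2. Variational Problems and Companion Bases

### 2.1 Minimization up to a Constant Factor

Throughout, $0<q\le1$, and $\{f_n\}_{n\in\mathcal N}$, $\{\tilde f_n\}_{n\in\mathcal N}$ is a bi-frame for an **infinite-dimensional** complex Hilbert space $\mathcal H$. Thus the synthesis operators $F,\widetilde F$ are bounded and $F\widetilde F^*=\mathrm{id}$. The cross-Gramian
$$P=\widetilde F^*F,\qquad P_{mn}=\langle f_n,\tilde f_m\rangle,$$
is a projection with $FP=F$ and $\|Px\|\asymp\|Fx\|$. Norms without a subscript are Hilbert space or operator norms, and $\delta_n$ denotes a unit coordinate vector. For weights $\alpha_n>0$, let
$$\mathcal K_q(h,\omega)=\|h-F\omega\|^2+\sum_n\alpha_n|\omega_n|^q,\qquad \mathcal I_q(v,\omega)=\|v-\omega\|^2+\sum_n\alpha_n|\omega_n|^q .$$

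We fix a shrinkage rule $\varrho$ of exponent $\rho\ge1/q$. This means that $|x-\varrho(x,\alpha)|\le C_1\min(|x|,\alpha)$, and that $|\varrho(x,\alpha)|\le C_2|x|\,|x/\alpha|^\rho$ for $|x|\le C_3\alpha$. Put $\varrho_q(v)=(\varrho(v_n,\alpha_n|v_n|^{q-1}))_n$, with the value $0$ where $v_n=0$.

By [9, Sections 4 and 5], $\varrho_q(v)$ minimizes $\mathcal I_q(v,\cdot)$ up to a constant factor. If $P$ is bounded on $\ell_q^{(\alpha_n)}$, then $\varrho_q(\widetilde F^*h)$ does the same for $\mathcal K_q(h,\cdot)$.

### 2.2 Admissible Matrices

For a matrix $T$ whose rows carry weights $\alpha_m$ and whose columns carry weights $\beta_n$, let
$$[T]=\max\Big\{\|T\|^q,\ \sup_n\beta_n^{-1}\sum_m\alpha_m|T_{mn}|^q\Big\}.$$
We call $T$ *admissible* if $[T]<\infty$, that is, if $T$ is bounded on $\ell_2$ and between the weighted $\ell_q$-spaces. The quantity $[\cdot]$ is subadditive, submultiplicative and complete. Two weighted index sets are *equivalent* if some bijection between them changes the weights by factors bounded above and below.

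An admissible matrix is *sparse* if its rows and columns have a uniformly bounded number of nonzero entries. It is *almost sparse* if it is a $[\cdot]$-limit of sparse matrices. Sums, products and limits of almost sparse matrices are almost sparse.

When all weights are $1$ and $0<r<q$, let $\langle T\rangle_r$ be the supremum of all row and column sums of $(|T_{mn}|^r)$. It is also subadditive, submultiplicative and complete. Let $T_\vartheta$ arise from $T$ by deleting the entries of modulus less than $\vartheta$. Then $T_\vartheta$ has at most $\vartheta^{-r}\langle T\rangle_r$ entries in each row and column, and Schur's test gives
$$[T]\le\langle T\rangle_r^{q/r},\qquad [T-T_\vartheta]\le\vartheta^{q-r}\langle T\rangle_r. \tag{2.1}$$

### 2.3 Companion Bases

A Riesz basis for $\mathcal H$, with a weighted index set and synthesis operator $E$, is called a *companion basis* of $\{f_n\}$ if
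$$E=FU\quad\text{and}\quad F=EV\quad\text{with admissible }U,V.$$
This is a form of the sparsity equivalence in [14]. The basis has *$k$ terms* if $U$ can be chosen sparse with at most $k$ nonzero entries per column.

A companion basis decouples the variational problem, because
$$\mathcal K_q(h,U\omega)\lesssim\mathcal I_q(E^{-1}h,\omega),\qquad \mathcal I_q(E^{-1}h,V\omega)\lesssim\mathcal K_q(h,\omega).$$
We will use three elementary facts.

- **(B1)** If $U,V$ are admissible, $VU=\mathrm{id}$ and $UV=P$, then $FU$ is a companion basis. Its inverse is $V\widetilde F^*$.
- **(B2)** If $E$ is a companion basis and $T,T^{-1}$ are admissible, then $ET$ is a companion basis.
- **(B3)** If $E=FU$ is a companion basis and $[V][U'-U]\le\frac12$, then $FU'$ is one too, with $[V']\le2[V]$. Indeed, $FU'=E(\mathrm{id}+V(U'-U))$.

## 3. Main Results

**Theorem 3.1.** *Suppose that $P$ is bounded on $\ell_q^{(\alpha_n)}$ and that one of the following holds:*

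- *(a) $q<1$ and $0<\inf\alpha_n\le\sup\alpha_n<\infty$.*
- *(b) $\mathcal N=\mathbb N$, the weights are nondecreasing with $\alpha_{2n}\le D\alpha_n$, and $\inf\|f_n\|>0$.*
- *(c) For some $c>0$, each value of the weight is taken at infinitely many $n$ with $|\langle f_n,\tilde f_n\rangle|\ge c$.*

*Then there is a companion basis with index set $\mathcal N$ and weights $(\alpha_n)$. If $\tilde f_n=f_n$ for all $n$, there is an orthonormal one. If $P$ is almost sparse, there is one with three terms.*

For a separated set $\mathcal N\subset\mathbb R^d$, we say that a matrix *decays rapidly* if $|T_{mn}|\le C_s(1+|m-n|)^{-s}$ for every $s$.

**Theorem 3.2.** *Let $\mathcal N\subset\mathbb R^d$ be separated, let all weights be $1$, and suppose that $P$ decays rapidly. Then, for each $q\in(0,1]$, there is a companion basis with two terms.*

**Remark 3.3.** Case (b) covers polynomial weights and Besov weights on bounded domains. Case (c) covers wavelet bi-frames on $\mathbb R^d$ with weights depending on the scale, as soon as one wavelet is not orthogonal to its dual.

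In case (a), (2.1) shows that $P$ is almost sparse if $P$ and $P^*$ are bounded on $\ell_r$ for some $r<q$. For a Parseval frame, this is just Ehler's condition with a smaller exponent.

To prove Theorem 3.1, let $\lambda\ge1$ and give $\Omega=\mathcal N\times\mathbb N_0$ the weights $\lambda^k\alpha_n$. We first show that a copy of $\Omega$ inside the range of a projection absorbs its kernel.

**Proposition 3.4.** *Let $\Pi$ be an admissible projection on $\ell_2(\mathcal N)$. Let $A:\ell_2(\Omega)\to\ell_2(\mathcal N)$ and $B$ be admissible with $BA=\mathrm{id}$, $\Pi A=A$ and $B\Pi=B$. Then the matrices $U,V$ in (3.1) are admissible, $VU=\mathrm{id}$, and $UV=\Pi$.*

*Proof.* Put $Q=\mathrm{id}-\Pi$. Write elements of $\ell_2(\Omega)$ as $(x_k)_{k\ge0}$ with $x_k\in\ell_2(\mathcal N)$, and let $x_{-1}=0$. Define
$$(\Sigma x)_k=\Pi x_k+Qx_{k-1},\qquad(\Sigma'x)_k=\Pi x_k+Qx_{k+1},\qquad Jy=(y,0,0,\dots).$$
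These matrices are admissible, since the weights of consecutive copies differ by the constant factor $\lambda$. They satisfy
$$\Sigma'\Sigma=\mathrm{id},\qquad\Sigma\Sigma'+JQJ^*=\mathrm{id},\qquad\Sigma'JQ=0,\qquad QJ^*\Sigma=0 .$$
The projection $\Pi_0=\Pi-AB$ satisfies $\Pi_0A=0$, $B\Pi_0=0$ and $\Pi_0Q=Q\Pi_0=0$. Moreover, $QA=0$ and $BQ=0$. Hence
$$U=\Pi_0+A(\Sigma B+JQ),\qquad V=\Pi_0+(A\Sigma'+QJ^*)B \tag{3.1}$$
give $VU=\Pi_0+AB+Q=\mathrm{id}$ and $UV=\Pi_0+AB=\Pi$. ∎

Two lemmas will help us to find the copy.

**Lemma 3.5.** *Let $q<1$, and let $\Pi$ be a projection of infinite rank that is bounded on $\ell_2$ and on unweighted $\ell_q$. Then $\|\Pi\delta_n\|_\infty$ does not tend to zero.*

*Proof.* Otherwise $\|\Pi\delta_n\|_1\le[\Pi]\,\|\Pi\delta_n\|_\infty^{1-q}\to0$. Then $\Pi$ is a compact projection on $\ell_1$. It has finite rank there, and by density also on $\ell_2$. ∎

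Let $\mathcal D_j=\mathbb N\cap[2^j,2^{j+1})$. We call $S\subset\mathbb N$ *thick* if $\liminf_j2^{-j}\#(S\cap\mathcal D_j)>0$.

**Lemma 3.6.** *Let the weights be as in (b), let $T$ be an admissible matrix with zero diagonal on a thick set $S$, and let $\varepsilon>0$. Then the restriction of $T$ to some thick subset satisfies $[\,\cdot\,]\le\varepsilon$.*

*Proof.* Restriction increases neither part of $[\cdot]$, so we may treat the two parts in turn.

*The weighted column sums.* Put $M=[T]$ and
$$t_{mn}=|T_{mn}|^q\frac{\alpha_m}{\alpha_n},\qquad \mu_j(m)=2^{-j}\sum_{n\in S\cap\mathcal D_j}t_{mn},$$
so that $\sum_m\mu_j(m)\le M$. For $m<2^{j+1}$, Hölder's inequality gives
$$\mu_j(m)\le D\Big(2^{-j}\sum_n|T_{mn}|^2\Big)^{q/2}\le DM2^{-jq/2}.$$
Discard every $m\in\mathcal D_i$ with $\mu_j(m)>2^{-i/2}$ for some $j<i$. This removes at most $iM2^{i/2}$ points of $\mathcal D_i$. The remaining set has at least $2\sigma2^j$ points in $\mathcal D_j$, for some $\sigma>0$ and all large $j$. On this set, $\mu_j\lesssim2^{-jq/2}$.

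Keep each remaining point independently with probability $p$, and denote the indicators by $\chi_n$. The variable
$$X_j=2^{-j}\sum_{n\in\mathcal D_j}\sum_mt_{mn}\chi_m\chi_n$$
has mean at most $p^2M$. Changing $\chi_m$ changes it by at most $\mu_j(m)+M2^{-j}\mathbf 1_{\mathcal D_j}(m)$. The Efron–Stein inequality therefore gives $\operatorname{Var}X_j\lesssim2^{-jq/2}$.

By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely and for all large $j$, we have $X_j\le2p^2M$ and at least $p\sigma2^j$ points of $\mathcal D_j$ are kept. By Markov's inequality, at least $p\sigma2^{j-1}$ of these points satisfy $\sum_mt_{mn}\chi_m\le4pM/\sigma$. They form a thick set, and we choose $p$ small.

*The operator norm.* We use [17, Theorem 1.4]. Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum\mathbb Ev_iv_i^*\le\mathrm{id}$ and $\mathbb E\|v_i\|^2\le\gamma$. Then $\|\sum v_iv_i^*\|\le(1+\sqrt\gamma)^2$ with positive probability. (The case of an inequality follows from that of equality by adding short deterministic vectors.)

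Let $H$ be a Hermitian contraction with zero diagonal on a thick set. Then $\mathrm{id}+H$ is the Gram matrix of unit vectors with Bessel bound $2$. Divide each dyadic block into groups of $s$ points, discarding the remainder. Choose one vector at random from each group and multiply it by $\sqrt{s/2}$. The theorem and a diagonal argument give one point in each group such that, on the selected set,
$$H\le\big((1+\sqrt{2/s})^2-1\big)\,\mathrm{id}.$$
This set is thick. We apply the argument in turn to $\pm\operatorname{Re}T/\|T\|$ and $\pm\operatorname{Im}T/\|T\|$, with $s$ large. ∎

For $S\subset\mathcal N$, let $J_S:\ell_2(S)\to\ell_2(\mathcal N)$ be the inclusion.

**Proposition 3.7.** *Under the assumptions of Theorem 3.1, there are $\lambda\ge1$, a set $S\subset\mathcal N$ equivalent to $\Omega\sqcup\Omega$, and an admissible $B$ such that $BP=B$ and $BA=\mathrm{id}$, where $A=PJ_S$. If $P$ is almost sparse, so is $B$. If $P=P^*$, there is also an isometry $A'$ on $\ell_2(S)$ with $PA'=A'$ such that $A'$ and $A'^*$ are admissible.*

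*Proof.* **Step 1.** We find $c>0$, a set $S_0\subset\mathcal N$ and a map $\pi:S_0\to\mathcal N$ with
$$|P_{\pi(n),n}|\ge c,\qquad\alpha_{\pi(n)}\asymp\alpha_n. \tag{3.2}$$
In case (a), we may take all weights to be $1$, and Lemma 3.5 provides an infinite $S_0$. In case (c), let $S_0=\{n:|P_{nn}|\ge c\}$ and $\pi(n)=n$.

In case (b), we have $\|P\delta_n\|\ge2c_0$ for some $c_0>0$. The rows of $P$ with $m<2^{j-j_0}$ have total square sum at most $2^{j-j_0}\|P\|^2$. Fix $j_0$ large. Then, for at least half of the $n\in\mathcal D_j$, the entries $P_{mn}$ with $m\ge2^{j-j_0}$ have square sum at least $c_0^2$.

For these $m$ we have $\alpha_n\le D^{j_0+1}\alpha_m$, so the $q$-th powers of these entries sum to at most $D^{j_0+1}[P]$. One entry is therefore bounded below by a constant $c$. Its row $\pi(n)$ also satisfies $\alpha_{\pi(n)}\le c^{-q}[P]\alpha_n$. Hence (3.2) holds on a thick set $S_0$.

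If $P=P^*$, then $P_{nn}=\|P\delta_n\|^2\ge c^2$ on $S_0$, and we take $\pi(n)=n$ in all three cases.

**Step 2.** The fibers of $\pi$ are bounded in size, since the rows of $P$ are bounded in $\ell_2$. Thus $(Wx)_n=x_{\pi(n)}/P_{\pi(n),n}$ defines a sparse matrix, and $G=WPJ_{S_0}$ is admissible with unit diagonal. Given $\varepsilon>0$, we find $S\subset S_0$, equivalent to $\Omega\sqcup\Omega$, on which $[G-\mathrm{id}]\le\varepsilon$.

In cases (a) and (c), let $\lambda=1$. Each row and each column of $G$ tends to zero. We can therefore choose the points of $S$ one after another, with prescribed weights, so that
$$\sum_{m\ne n\in S}|G_{mn}|^q(1+\alpha_m/\alpha_n)\le\varepsilon .$$

In case (b), Lemma 3.6 provides a thick $S$. Its $m$-th element lies between $m$ and $Cm$, so $S$ is equivalent to $\mathbb N$. If the weights are bounded, we take $\lambda=1$. Otherwise, take $\lambda=D$. The function $\nu(t)=\#\{n:\alpha_n\le t\}$ satisfies $\nu(Dt)\ge2\nu(t)$. The number of points of $\Omega\sqcup\Omega$ with weight at most $t$ is $2\sum_k\nu(D^{-k}t)$, which lies between $\nu(t)$ and $4\nu(t)$. The $m$-th smallest weight thus lies between $\alpha_{\lceil m/4\rceil}$ and $\alpha_m$, and $\Omega\sqcup\Omega$ is equivalent to $\mathbb N$ as well.

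**Step 3.** Restrict $G$ and $W$ to $S$. For small $\varepsilon$, the Neumann series shows that $B=G^{-1}WP$ has the stated properties.

If $P=P^*$, let $\Delta=\operatorname{diag}(P_{nn})_{n\in S}$. For small $\varepsilon$, the positive matrix $G'=\Delta^{-1/2}J_S^*PJ_S\Delta^{-1/2}$ satisfies $[G'-\mathrm{id}]\le\frac12$. By the binomial series, $G'^{-1/2}$ is admissible. We take $A'=PJ_S\Delta^{-1/2}G'^{-1/2}$. ∎

*Proof of Theorem 3.1.* Split $A$ into $A_0,A_1$ and $B$ into $B_0,B_1$, according to the two copies of $\Omega$. Proposition 3.4 for $P,A_0,B_0$, together with (B1), gives the first claim. If $\widetilde F=F$, we use $A'$ and $A'^*$ instead. Then $V=U^*$ in (3.1), and $FU$ is unitary.

For the last claim, apply Proposition 3.4 to $\Pi=P-A_1B_1$ and $A_0,B_0$. By (B1), applied to $(U,A_1)$ and $\binom V{B_1}$,
$$(FU,\ FA_1)\ \text{ is a companion basis indexed by }\mathcal N\sqcup\Omega. \tag{3.3}$$
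This index set contains $\mathcal N$, and it injects into $\mathcal N$ with comparable weights. The Cantor–Bernstein construction shows that it is equivalent to $\mathcal N$.

The vectors $a_{n,s}=FA_1\delta_{(n,s)}$ are frame elements with distinct indices. By (3.1), $U$ is almost sparse, so (B3) allows us to replace it by a sparse matrix. The first part of the basis then consists of vectors
$$u_n=\sum_{s=1}^K\gamma_{n,s}f_{m(n,s)}, \tag{3.4}$$
with $K$ independent of $n$. Let $u_{n,s}$ denote the partial sums, with $u_{n,0}=0$.

For $s\le K$, the weight of $(n,s)$ is comparable to $\alpha_n$. By (B3), for small $\varepsilon>0$ we may replace $a_{n,s}$ by $a'_{n,s}=a_{n,s}-\varepsilon u_{n,s}$, for $1\le s\le K$. By (B2), we may then replace each block $u_n,a'_{n,1},\dots,a'_{n,K}$ by
$$\begin{aligned}a'_{n,1}&=a_{n,1}-\varepsilon\gamma_{n,1}f_{m(n,1)},\\ a'_{n,s}-a'_{n,s-1}&=a_{n,s}-a_{n,s-1}-\varepsilon\gamma_{n,s}f_{m(n,s)}\qquad(2\le s\le K),\\ a'_{n,K}+\varepsilon u_n&=a_{n,K}.\end{aligned}$$
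Every basis vector now has at most three terms, and every frame element occurs a bounded number of times. ∎

## 4. Bases with Two Terms

This section proves Theorem 3.2. In the last proof, the third term served to add a new summand to a partial sum. We now let the frame's own linear dependencies do the addition. To this end, we look for multiples $a,b,c$ of frame elements such that $c\approx a+b$ modulo two-term vectors.

We use Jaffard's theorem [13]: if a rapidly decaying matrix is invertible on $\ell_2$, then its inverse decays rapidly.

### 4.1 Removing Parallel Elements

**Lemma 4.1.** *It suffices to prove Theorem 3.2 when $\ker F$ is infinite-dimensional and, for some $\kappa\in(0,1]$,*
$$\|Px\|\ge\kappa\|x\|\quad\text{for all $x$ with at most two nonzero entries.} \tag{4.1}$$

*Proof.* For small $\varepsilon>0$, let $\mathcal N'=\{n:\|P\delta_n\|\ge\varepsilon\}$. Let $\mathcal M\subset\mathcal N'$ be a maximal set on which (4.1) holds with $\kappa=\varepsilon^3$. Define $T\delta_n=\delta_n$ for $n\in\mathcal M$, and $T\delta_n=0$ for $n\notin\mathcal N'$.

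For $n\in\mathcal N'\setminus\mathcal M$, there are $m\in\mathcal M$ and a unit vector $x$ supported on $\{m,n\}$ with $\|Px\|<\varepsilon^3$. Since $\|P\delta_m\|\ge\varepsilon$, we have $|x_n|\gtrsim\varepsilon$. Put $T\delta_n=-(x_m/x_n)\delta_m$. Then $\|P\delta_n-PT\delta_n\|\lesssim\varepsilon^2$. This forces $|(P^*P)_{mn}|\gtrsim\varepsilon^2$, and hence $(1+|m-n|)^s\le C_s\varepsilon^{-2}$.

The $(k,n)$ entry of $P(\mathrm{id}-T)$ is thus bounded both by $C\varepsilon$ and by $C_s\varepsilon^{-3}(1+|k-n|)^{-s}$. A geometric mean bounds it by $C\varepsilon^{1/2}(1+|k-n|)^{-d-1}$. So $G=\mathrm{id}-P(\mathrm{id}-T)$ is invertible for small $\varepsilon$, and $F=FTG^{-1}$.

The matrix $TG^{-1}$ decays rapidly and maps into $\ell_2(\mathcal M)$. Therefore $\{f_n\}_{n\in\mathcal M}$ is a frame with dual analysis operator $TG^{-1}\widetilde F^*$. Its cross-Gramian decays rapidly and satisfies (4.1) for some $\kappa$. Its companion bases are companion bases of the original frame.

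Finally, if the kernel is finite-dimensional, it is spanned by finitely many columns of $\mathrm{id}-P$, which decay rapidly. Deleting finitely many frame elements then leaves a companion basis. ∎

### 4.2 Approximate Addition

We work with an exponent $N$ and a large integer $R$. We write $X\preceq Y$ if $X\le R^CY$ for all sufficiently large $R$, where **$C$ does not depend on $N$**. The threshold for $R$ may depend on $N$. All estimates are uniform in the indices. Let $\mathcal B(n,t)$ be the closed ball in $\mathcal N$, and put $\nu=R^{2d+1}$, so that $\#\mathcal B(n,R^2)\le\nu$.

Put $Q=\mathrm{id}-P$. By Lemma 3.5, applied with exponent $\frac12$, there are $c_0>0$ and infinitely many $n$ with $\|Q\delta_n\|\ge c_0$. We call these points *centers*.

**Proposition 4.2.** *For each $N$, each sufficiently large $R$ and each center $n$, there are vectors $p_0,p_1,p_2$ and at most $\nu$ vectors $w_l$, all supported in $\mathcal B(n,R^2)$, such that:*

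- *(i) Each $p_s$ has one nonzero entry, and $\|p_s\|\preceq1$. Each $w_l$ has at most two nonzero entries, of modulus at most $1$.*
- *(ii) $\|P(p_0+p_1+p_2+\sum_lz_lw_l)\|\preceq R^{-N}$ for some scalars with $|z_l|\preceq1$.*
- *(iii) $|\mu_1|+|\mu_2|\preceq\|P(\mu_1p_1+\mu_2p_2+w)\|$ for all scalars $\mu_1,\mu_2$ and all $w\in\operatorname{span}\{w_l\}$.*

*Proof.* Put
$$\eta=\frac1{1+24\|P\|^2/\kappa^2},\qquad\theta=\frac\kappa{8\|P\|\sqrt\nu},\qquad\tau=\frac{\kappa\theta^2}{16\nu^4}.$$

**Step 1: a ball on which most small singular values are very small.** Let $k(j)$ be the number of singular values in $[0,\tau]$ of the restriction of $P$ to $\mathbb C^{\mathcal B(n,jR)}$. For $x$ in this space, let $x'$ be the restriction of $Qx$ to $\mathcal B(n,(j+1)R)$. Rapid decay gives $\|Qx-x'\|\le C_sR^{-s}\|x\|$ for every $s$, and $PQ=0$. Consequently, on any subspace where $\|Qx\|\ge\min(c_0,\frac12)\|x\|$, the map $x\mapsto x'$ is injective and
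$$\|Px'\|\le\min(\tau,R^{-N})\|x'\|. \tag{4.2}$$

Taking $j=0$ and $x=\delta_n$ shows that $k(1)\ge1$. Since $k(R)\le\nu$, some $1\le j<R$ satisfies $k(j)>(1-\eta)k(j+1)$. Let $S=\mathcal B(n,(j+1)R)$ and $k=k(j+1)$. Let $Z\subset\mathbb C^S$ be spanned by the right singular vectors with singular values at most $\tau$. Then $\dim Z=k$ and
$$\operatorname{dist}(x,Z)\le\|Px\|/\tau\qquad(x\in\mathbb C^S). \tag{4.3}$$
We apply (4.2) to the corresponding $k(j)$-dimensional space of the smaller ball. By the min-max principle, there is a subspace $Z_0\subset Z$ of codimension less than $\eta k$ on which $\|Pz\|\le R^{-N}\|z\|$.

**Step 2: three disjoint sets of coordinates.** Choose a maximal minor of a basis matrix of $Z$. Cramer's rule gives a set $I\subset S$ with $\#I=k$ and a basis $\{z^i\}_{i\in I}$ of $Z$ such that $z^i|_I=\delta_i$ and $|z^i_l|\le1$.

Consider sets $I_0\subset I$ and disjoint sets $I_1,I_2\subset S\setminus I$, all of a common size $t\ge0$. Let $M_s=(z^i_l)_{l\in I_s,\,i\in I_0}$. Choose $t$ and the sets so as to maximize
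$$\theta^{-2t}\,|\det M_1\det M_2| .$$
Empty determinants equal $1$, so the maximum is at least $1$.

Removing one point from each set shows that $|(M_1^{-1})_{il_1}(M_2^{-1})_{il_2}|\le\theta^{-2}$. Each row of $M_s^{-1}$ contains an entry of modulus at least $1/t$, because the entries of $M_s$ are bounded by $1$. Hence
$$|(M_s^{-1})_{il}|\le\nu\theta^{-2}. \tag{4.4}$$

We claim that $t\ge\eta k$. Let $I_*=I_0\cup I_1\cup I_2$ and $Y=P\,\mathbb C^{I_*}$. For $i\in I\setminus I_0$ and $s=1,2$, subtract from $z^i$ a combination of $\{z^{i'}\}_{i'\in I_0}$ to obtain a vector $z^{i,s}$ that vanishes on $I_s$. By (4.4), $\|z^{i,s}\|\le2\nu^4\theta^{-2}$, and so $\|Pz^{i,s}\|\le\kappa/8$.

Adjoining column $i$ and row $l$ to $M_s$ multiplies $|\det M_s|$ by $|z^{i,s}_l|$. By maximality, one of $z^{i,1},z^{i,2}$ has at most one entry larger than $\theta$ in modulus outside $I_*\cup\{i\}$. The smaller entries contribute at most $\|P\|\theta\sqrt\nu=\kappa/8$ to its image under $P$. We obtain a vector
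$$x^i=\delta_i\quad\text{or}\quad x^i=\delta_i+c_i\delta_{l(i)},\qquad c_i\ne0,\quad l(i)\notin I,$$
with $\operatorname{dist}(Px^i,Y)\le\kappa/4$.

Pair off, as far as possible, indices that have the same $l(i)$. For a pair with $|c_{i'}|\le|c_i|$, replace the two vectors by
$$x^{i'}-(c_{i'}/c_i)x^i=\delta_{i'}-(c_{i'}/c_i)\delta_i.$$
After normalization, we have at least $(k-t)/2$ disjointly supported unit vectors $x$. Each has at most two nonzero entries and satisfies $\operatorname{dist}(Px,Y)\le\kappa/2$.

By (4.1), the orthogonal projection of each $Px$ onto $Y$ has norm at least $\kappa/2$. Since $\dim Y\le3t$, a Hilbert–Schmidt estimate gives
$$\frac{k-t}2\cdot\frac{\kappa^2}4\le3t\|P\|^2 .$$
This is the claim.

**Step 3: the vectors.** The space $Z'=\operatorname{span}\{z^i\}_{i\in I_0}$ has dimension $t\ge\eta k$. It therefore contains a vector $z\in Z_0$ with $\|z|_{I_0}\|=1$. Note that $\|z\|\le\nu$. With $M_0=\mathrm{id}$, define
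$$\phi_s(x)=\big\langle M_s^{-1}x|_{I_s},\,z|_{I_0}\big\rangle,\qquad s=0,1,2.$$
These three functionals agree on $Z'$, take the value $1$ at $z$, and have norm $\preceq1$ by (4.4).

Let $l_s\in I_s$ maximize $|\phi_s(\delta_l)|$, and set
$$p_s=\frac{\delta_{l_s}}{\phi_s(\delta_{l_s})},\qquad w_l=\begin{cases}\delta_l-\phi_s(\delta_l)p_s,&l\in I_s,\\ \delta_l,&l\in S\setminus(I\cup I_*).\end{cases}$$
Since $\phi_s(z)=1$, we have $\|p_s\|\le\|z\|_1$, and (i) follows. The identity $z=p_0+p_1+p_2+\sum z_lw_l$ gives (ii).

For (iii), let $x=\mu_1p_1+\mu_2p_2+w$. All three functionals vanish on the $w_l$, so $\mu_s=(\phi_s-\phi_0)(x)$. Hence $|\mu_s|\preceq\operatorname{dist}(x,Z')$. Let $y=\sum_{i\in I}y_iz^i$ be the point of $Z$ nearest to $x$. Since $x$ vanishes on $I\setminus I_0$, we have $|y_i|\le\|x-y\|$ there. Thus $\operatorname{dist}(x,Z')\preceq\operatorname{dist}(x,Z)$, and (4.3) completes the proof. ∎

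### 4.3 Assembling the Basis

*Proof of Theorem 3.2.* We identify $\mathcal H$ with the range of $P$ by means of $F$, so that $f_m=P\delta_m$. Put $r=q/2$ and $\zeta=R^{-N}$.

**Step 1: local spaces.** At each center $n$, choose a subfamily of $\{Pw_l\}$ that maximizes $\zeta^{-j}\operatorname{vol}$, where $j$ is its size and $\operatorname{vol}$ is the square root of its Gram determinant. Let $Y_n^0$ be its span. Every $Pw_l$ lies within $\zeta$ of $Y_n^0$, and every selected vector has distance at least $\zeta$ from the span of the other selected ones.

Put $a_n=Pp_1$, $b_n=Pp_2$, $c_n=-Pp_0$ and $Y_n=Y_n^0+\operatorname{span}\{a_n,b_n\}$. By (i) and (ii),
$$c_n=a_n+b_n+y_n+\xi_n,\qquad y_n\in Y_n^0,\quad\|y_n\|\preceq1,\quad\|\xi_n\|\preceq\zeta. \tag{4.5}$$

By (iii) and the choice of the subfamily, every unit vector of $Y_n$ has the form $Px$, with $x$ supported in $\mathcal B(n,R^2)$ and $\|x\|\preceq R^N$. The same holds for $\xi_n$. For large $R$, rapid decay gives
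$$|(Px)_m|\le\zeta\,|m-n|^{-(d+1)/r}\qquad\text{if }|m-n|\ge2R^2. \tag{4.6}$$

Let the columns of $\Gamma$ consist of orthonormal bases of the spaces $Y_n$. By (4.6), these tend weakly to zero as $|n|\to\infty$. We may therefore pass to infinitely many centers, more than $4R^2$ apart, such that $\langle\Gamma^*\Gamma-\mathrm{id}\rangle_r\le\frac12$.

Let $\Xi$ be the matrix with columns $\xi_n$. Using the $\ell_2$-bounds inside the balls $\mathcal B(n,2R^2)$ and (4.6) outside, we obtain
$$\langle\Gamma\rangle_r\preceq1,\qquad\langle\Xi\rangle_r\preceq\zeta^r. \tag{4.7}$$
The factor $R^N$ has disappeared from these bounds, which will allow us to choose $N$ last.

**Step 2: a first basis.** Call a companion basis *tame* if its two matrices satisfy $[U],[V]\preceq1$. Divide the centers into two infinite halves, and identify the columns of $\Gamma$ in each half with $\Omega$, taking $\lambda=1$.

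The matrices $A=\Gamma$ and $B=(\Gamma^*\Gamma)^{-1}\Gamma^*P$ satisfy $BA=\mathrm{id}$, $PA=A$ and $BP=B$. So (3.3) applies. By (3.1) and (4.7), all the matrices involved satisfy $\langle\,\cdot\,\rangle_r\preceq1$.

By (2.1) and (B3), we may truncate $U$ at the level $R^{-C}$, with $C$ large and independent of $N$. We obtain a tame basis. It consists of vectors $u_n$ as in (3.4), with $K\preceq1$, and of orthonormal bases of the local spaces in the second half.

Relabel the centers of that half by the pairs $(n,s)$ with $n\in\mathcal N$ and $1\le s\le K$. In $Y_{n,s}$, pass to the basis formed by $a_{n,s}$, $b_{n,s}$ and an orthonormal basis of $Y^0_{n,s}$. By (i), (iii) and (B2), the basis remains tame.

**Step 3: carrying out the additions.** Let $\varepsilon=R^{-C'}$, with $C'$ large and independent of $N$. By (B3), the basis remains tame if $a_{n,s}$ and $b_{n,s}$ are replaced by
$$a'_{n,s}=a_{n,s}-\varepsilon u_{n,s-1},\qquad b'_{n,s}=b_{n,s}-\varepsilon\gamma_{n,s}f_{m(n,s)} .$$
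Keep the vectors $b'_{n,s}$, and replace $u_n,a'_{n,1},\dots,a'_{n,K}$ by
$$\begin{aligned}a'_{n,1}&=a_{n,1},\\ a'_{n,s+1}-a'_{n,s}-b'_{n,s}&=a_{n,s+1}-(a_{n,s}+b_{n,s})\qquad(1\le s<K),\\ a'_{n,K}+b'_{n,K}+\varepsilon u_n&=a_{n,K}+b_{n,K}.\end{aligned}$$
This change acts on blocks of size $2K+1$. Its entries and those of its inverse are $\preceq1$, so the basis is still tame.

On the right-hand sides, we now add $\xi_{n,s}$ to each sum $a_{n,s}+b_{n,s}$. By (4.7) and (2.1), this perturbation has size $\preceq R^{-Nq}$. None of the implied exponents depends on $N$. We fix $N$, and then $R$, so large that (B3) applies.

Finally, by (B2), we may add $y_{n,s}$ to these sums, which turns them into $c_{n,s}$ by (4.5). We may also replace the orthonormal basis of $Y^0_{n,s}$ by the selected vectors $Pw_l$. The resulting companion basis consists of
$$a_{n,1},\qquad a_{n,s+1}-c_{n,s},\qquad c_{n,K},\qquad b_{n,s}-\varepsilon\gamma_{n,s}f_{m(n,s)},\qquad Pw_l .$$
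Each $a$, $b$ and $c$ is a bounded multiple of a single frame element, and each frame element occurs a bounded number of times. Thus the basis has two terms. ∎

## 5. Applications

### 5.1 Shrinkage and Diagonalization

We first characterize the frames to which Ehler's formula applies.

**Corollary 5.1.** *Under condition (a), the following are equivalent for a frame $\{f_n\}$:*

1. *For some dual frame, $\varrho_q(\widetilde F^*h)$ minimizes $\mathcal K_q(h,\cdot)$ up to a factor independent of $h$.*
2. *For some dual frame, $\widetilde F^*F$ is bounded on $\ell_q$.*
3. *The frame has a companion basis.*

*Proof.* Assume 1, and take $h=tf_n$ and $\omega=t\delta_n$. As $t\to\infty$, we have $t^{-1}\varrho_q(tP\delta_n)\to P\delta_n$ entrywise. Fatou's lemma gives $\sum_m\alpha_m|P_{mn}|^q\lesssim\alpha_n$, which is 2. Statement 2 implies 1 by [9], and it implies 3 by Theorem 3.1. Given 3, the dual frame with $\widetilde F^*=UE^{-1}$ has cross-Gramian $UV$. ∎

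The main theorem of [9] concerns a bounded operator $L$ with a bounded pseudo inverse $L^\#$, so that $LL^\#L=L$, and the functional
$$\mathcal J_q(h,g)=\|h-Lg\|^2+\sum_n\alpha_n|\langle g,\tilde f_n\rangle|^q .$$
The vectors $Lf_n$ form a frame for the range of $L$, with dual analysis operator $\widetilde F^*L^\#$. The hypothesis in [9] is that its cross-Gramian $P_L=\widetilde F^*L^\#LF$ is bounded on $\ell_q^{(\alpha_n)}$. This hypothesis already forces the problem to be diagonalizable.

**Corollary 5.2.** *Suppose that $L$ has infinite rank, that $P_L$ is bounded on $\ell_q^{(\alpha_n)}$, and that this bi-frame satisfies (a), (b) or (c). Then the range of $L$ has a Riesz basis $E$ such that, for all $h\in\operatorname{range}(L)$ and all $g$ and $\omega$,*
$$\mathcal J_q(h,L^\#E\omega)\lesssim\mathcal I_q(E^{-1}h,\omega),\qquad\mathcal I_q(E^{-1}h,E^{-1}Lg)\lesssim\mathcal J_q(h,g).$$
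*In particular, $L^\#E\varrho_q(E^{-1}h)$ minimizes $\mathcal J_q(h,\cdot)$ up to a constant factor.*

*Proof.* Theorem 3.1 gives $E=LFU$ and $LF=EV$. Now use $LL^\#E=E$, $\widetilde F^*L^\#E=P_LU$ and $E^{-1}L=V\widetilde F^*$. ∎

### 5.2 Wilson-Type Bases

**Corollary 5.3.** *Let $g$ be a Schwartz function, and suppose that $\{e^{2\pi i\xi\cdot t}g(t-x)\}_{(x,\xi)\in\Lambda}$ is a frame for $L_2(\mathbb R^d)$, where $\Lambda\subset\mathbb R^{2d}$ is arbitrary. For each $q\in(0,1]$, there is a Riesz basis whose elements are linear combinations of at most two frame elements. The basis and the frame generate the same space of $\ell_q$-summable expansions.*

*Proof.* The Bessel bound limits the number of points of $\Lambda$ in a unit cube. Moving the labels by bounded amounts therefore makes the index set separated. The Gram matrix decays rapidly. By [10], so does the cross-Gramian with the canonical dual frame. Theorem 3.2 applies. ∎

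These bases are in general neither orthonormal nor shift-invariant, and the paired points may be far apart. The corollary therefore does not settle the orthonormal problem in [11].

### 5.3 Sharpness

**Two terms cannot be replaced by one.** Gaussian Gabor frames for $L_2(\mathbb R)$ are covered by Corollary 5.3. However, no family of time-frequency shifts of the Gaussian is a Riesz basis [19].

**Doubling is necessary in (b).** Let $(\alpha_n)$ be nondecreasing, and let $\{b_k\}$ be an orthonormal basis. Put $f_{2k-1}=f_{2k}=\tilde f_{2k-1}=b_k$ and $\tilde f_{2k}=0$. Then $P$ is admissible. A companion basis $\{e_n\}$ with weights $(\alpha_n)$ satisfies
$$\sum_k\alpha_{2k-1}|\langle e_n,b_k\rangle|^q\lesssim\alpha_n.$$
The span of $e_1,\dots,e_{4j}$ has a $j$-dimensional subspace orthogonal to $b_1,\dots,b_{3j}$. The lower Riesz bound thus gives
$$j\lesssim\sum_{n\le4j}\sum_{k>3j}|\langle e_n,b_k\rangle|^2\lesssim j\,(\alpha_{4j}/\alpha_{6j})^{2/q}.$$
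Hence $\alpha_{6j}\lesssim\alpha_{4j}$, and iteration gives $\alpha_{2n}\lesssim\alpha_n$.

**The restriction $q<1$ is necessary in (a).** Repeat $b_k/\sqrt k$ exactly $k$ times, for every $k$. This is a Parseval frame, and $P$ has norm $1$ on $\ell_1$. But $F:\ell_1\to\mathcal H$ is compact, so $FU$ is not a Riesz basis for any $U$ that is bounded on $\ell_1$.

## 6. Conclusion

For the usual weights, the variational problems that closed-form frame shrinkage solves are diagonal problems in a suitable Riesz basis. What a frame adds is its structure, its fast transforms and possibly better constants. Our constructions give no practical control of the Riesz bounds.

Three questions remain open. We do not know whether two terms suffice for every almost sparse $P$. We do not know whether arbitrary weights admit a companion basis if the basis may carry different weights. Finally, Proposition 3.4 needs infinitely many indices, and we do not know whether finite frames have companion bases with constants independent of the dimension.

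## References

1. R. Balan, P. Casazza, Z. Landau, Redundancy for localized frames, *Israel J. Math.* 185 (2011).
2. D. G. Bhimani, K. A. Okoudjou, Bimodal Wilson systems in $L^2(\mathbb R)$, arXiv:1812.08020.
3. A. Bols, Localization dichotomy for Hall insulators on the lattice, arXiv:2610.08278.
4. J. Bourgain, L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.* 57 (1987).
5. M. Bownik, M. S. Jakobsen, J. Lemvig, K. A. Okoudjou, On Wilson bases in $L^2(\mathbb R^d)$, arXiv:1703.08600.
6. M. Bownik, I. Londner, On syndetic Riesz sequences, *Israel J. Math.* 233 (2019).
7. M. Bownik, J. T. van Velthoven, Riesz sequences near the critical density, arXiv:2609.21589.
8. I. Daubechies, S. Jaffard, J.-L. Journé, A simple Wilson orthonormal basis with exponential decay, *SIAM J. Math. Anal.* 22 (1991).
9. M. Ehler, Shrinkage rules for variational minimization problems and applications to analytical ultracentrifugation, arXiv:1101.0138.
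10. M. Fornasier, K. Gröchenig, Intrinsic localization of frames, *Constr. Approx.* 22 (2005).
11. K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.
12. G. Higman, The units of group-rings, *Proc. London Math. Soc.* 46 (1940).
13. S. Jaffard, Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7 (1990).
14. G. Kutyniok, Sparsity equivalence of anisotropic decompositions, arXiv:1101.3638.
15. G. Kutyniok, T. Strohmer, Wilson bases for general time-frequency lattices, *SIAM J. Math. Anal.* 37 (2005).
16. D. A. Lorenz, Convergence rates and source conditions for Tikhonov regularization with sparsity constraints, *J. Inverse Ill-Posed Probl.* 16 (2008).
17. A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, *Ann. of Math.* 182 (2015).
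18. A. Pełczyński, Projections in certain Banach spaces, *Studia Math.* 19 (1960).
19. K. Seip, Density theorems for sampling and interpolation in the Bargmann–Fock space I, *J. Reine Angew. Math.* 429 (1992).
20. W. J. Stiles, Some properties of $\ell_p$, $0<p<1$, *Studia Math.* 42 (1972).
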